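# State Evolution and Exact Thresholds for Coded Compressed Sensing with AMP and Multi-Round Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amalladinne, Pradhan, Rush, Chamberland, and Narayanan proposed a decoder for unsourced random access that runs belief propagation (BP) inside approximate message passing (AMP). They justified its state evolution for one BP round on checks of degree three, through a Lipschitz bound that grows with the number of devices. This article proves state evolution for all bounded check degrees and for any fixed number of rounds that keeps the priors extrinsic. The proof allows the number of devices to grow as a power of the section size, in which case the Lipschitz constant diverges polynomially. In this regime, we introduce a saturated BP denoiser, obtain its state evolution in closed form, and prove it optimal among extrinsic denoisers of the same depth. We also find the exact threshold of the original denoiser on the original code. Over an explicit range of parameters, saturation strictly lowers this threshold at the same computational cost.

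**Index Terms.** Unsourced random access, coded compressed sensing, approximate message passing, belief propagation, state evolution.

## I. Introduction and Background

In unsourced random access [1], $K$ devices share one codebook and the receiver must list their messages. Coded compressed sensing (CCS) [2] makes this task tractable by encoding each message into $L$ symbols from an alphabet of size $M$. An inner code conveys the symbols, and an outer tree code determines which of them belong together. Fengler, Jung, and Caire [3] decoded the inner code with AMP and a separable denoiser. They computed its threshold by letting first $L$, and then $K$ and $M$, tend to infinity.

Amalladinne et al. [4] observed that the outer code can help AMP while it runs. Their dynamic posterior mean estimator (PME) takes its priors from BP. For one BP round on triadic checks, they bound each entry of its Jacobian by a multiple of $K$, and they deduce state evolution from Berthier, Montanari, and Nguyen [5]. They leave several rounds open, and they evaluate the recursion by Monte Carlo simulation.

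That argument gives a uniform Lipschitz constant when $K$ and $M$ are fixed and $L$ grows. The scheme, however, is designed for the opposite situation, with $L=16$, $M=2^{16}$, and up to hundreds of devices. When $L$ is fixed and $K$ grows, no uniform Lipschitz constant exists (Remark 4). Our contributions are the following.

1. We represent the effective observations of AMP through a Gaussian matrix, with a polynomially small error in every coordinate (Theorem 7). No Euclidean Lipschitz bound or nondegeneracy of the iterates is assumed.
2. We deduce state evolution for the denoiser of [4] with several rounds and general check degrees, both when $L$ grows and when $L$ is fixed (Theorem 8).
3. For a saturated version of BP, we reduce state evolution to a piecewise linear recursion and prove a matching converse (Theorems 6 and 10).
4. We compute exact thresholds for the code of [4], under both its original denoiser and the saturated one (Theorem 11).

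Later analyses of AMP with an outer decoder treat a single user [6], or users with distinct signatures and fixed payloads [7]. Reeves [8] gives dimension-free bounds for non-separable denoisers that are Lipschitz in the Euclidean norm. The finite-sample theory of Li and Wei [9], the entrywise bounds of Bao, Han, and Xu [10], and the sublinear-sparsity analysis of Takeuchi [11] concern separable denoisers. To our knowledge, no earlier theorem covers the decoder of [4] with $L$ fixed and $K\to\infty$.

### A. Organization

Section II sets up the model. Section III studies the outer code on a Gaussian channel, and Section IV transfers the findings to AMP. Section V treats triadic designs, and Section VI concludes. The longer proofs appear in the appendices.

## II. System Model and Conceptual Framework

Payloads are independent and uniform. Device $i$ encodes its payload into symbols $k^{(i)}_1,\dots,k^{(i)}_L$ from an alphabet of size $M=2^v$. Let $s(\ell,k)$ count the devices that send symbol $k$ in section $\ell$, and put $m=LM$. The receiver observes

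$$y=ADs+w .$$

Here $A\in\mathbb R^{n\times m}$ has independent $\mathcal N(0,1/n)$ entries, $w\sim\mathcal N(0,I_n)$, and the diagonal matrix $D$ equals $d_\ell>0$ on section $\ell$.

### A. CCS-AMP Architecture

The outer code is the systematic tree code of [4]. A parity symbol is a sum, modulo $M$, of binary linear images of some information symbols. We take these linear maps to be invertible and otherwise arbitrary. Each parity section defines a check $a$, with neighborhood $N(a)$ and solution set $\mathcal C_a$. Any assignment to all but one of the sections in $N(a)$ has exactly one completion in $\mathcal C_a$. Node degrees are bounded, and distances and girth are measured in edges of the factor graph.

Given an observation $r$ and a noise level $\tau$, define

$$\lambda(\ell,k)=\frac{d_\ell\, r(\ell,k)-d_\ell^2/2}{\tau^2},\qquad \varphi(x)=\frac{x}{1+x}.$$

Throughout, $\kappa$ is a fixed constant.

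**Definition 1.** An *admissible denoiser* computes from $\lambda$ weights $p(\ell,k)\in(0,1)$ with $\sum_kp(\ell,k)\le1$, and returns

$$\eta(\ell,k)=\varphi\big(\Omega(\ell,k)e^{\lambda(\ell,k)}\big),\qquad \Omega=(1-p)^{-K}-1. \tag{1}$$

The weights must satisfy two conditions.

1. There is a simple graph on the sections, of maximum degree at most $\kappa$, such that $p(\ell,\cdot)$ depends only on the sections adjacent to $\ell$.
2. Each $\ln\frac{p(\ell,k)}{1-p(\ell,k)}$ is $\kappa$-Lipschitz in $\lambda$ for the supremum norm.

The denoiser has *depth* $b$ if $p(\ell,\cdot)$ uses only sections within distance $2b$ of $\ell$ in the factor graph.

Equation (1) is the PME of [3], [4] with prior probability $1-(1-p)^K$. Starting from $s^0=0$ and $z^0=y$, AMP computes

$$\begin{aligned}
r^t&=A^{\mathsf T}z^t+Ds^t,\qquad \tau_t=\|z^t\|/\sqrt n,\qquad s^{t+1}=\eta(r^t,\tau_t),\\
z^{t+1}&=y-ADs^{t+1}+o_{t+1}z^t,\qquad
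o_{t+1}=\frac1{n\tau_t^2}\sum_{\ell,k}d_\ell^2\,s^{t+1}(\ell,k)\big(1-s^{t+1}(\ell,k)\big).
\end{aligned}$$

This is the algorithm of [4], with the empirical choice of $\tau_t$ offered there.

### B. Notation and Scaling

The numbers of AMP iterations and BP rounds are fixed. As $n\to\infty$, we assume

$$2\le K\le M,\qquad LK\le\kappa n,\qquad n/\kappa\le m\le n^\kappa,\qquad d_\ell^2\le\kappa\ln n. \tag{2}$$

This includes fixed $K$ and $M$ with $L$ proportional to $n$. It also includes the *large-section regime*, where the factor graph is fixed and

$$K=M^{\beta+o(1)},\qquad \frac{K\ln M}{n}\to S,\qquad d_\ell^2=2\gamma_\ell\ln M, \tag{3}$$

with $0<\beta<1$ and $S,\gamma_\ell>0$. Section $\ell$ then carries power $P_\ell=2S\gamma_\ell$.

"With high probability" (w.h.p.) means with probability tending to one. We write $\mathrm{polylog}$ for a fixed power of $\ln n$, and $X\prec Y$ if $|X|\le\mathrm{polylog}\cdot Y$ w.h.p. Constants $C$ and these powers may change between occurrences. Unmarked norms are Euclidean.

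## III. Soft Tree Decoding Revisited

### A. Message Passing Rules

The dynamic PME denoiser of [4] starts from $\mu\equiv1$ and performs $b$ rounds of

$$x_{j\to a}(k)=\varphi\big(\Omega_0e^{\lambda(j,k)}\big)\prod_{a'\in N(j)\setminus a}\mu_{a'\to j}(k),\qquad
\mu_{a\to j}(k)=\sum_{\mathbf k\in\mathcal C_a:\,k_j=k}\ \prod_{j'\in N(a)\setminus j}x_{j'\to a}(k_{j'}),$$

where $\Omega_0=(1-1/M)^{-K}-1$. Its weight vector $p(\ell,\cdot)$ is $\prod_{a\in N(\ell)}\mu_{a\to\ell}$, normalized to sum to one. Intermediate normalizations cancel and are omitted.

These products let a few devices with favorable noise absorb almost all of the weight. We prevent this by applying $\varphi$ after each product.

**Definition 2.** The *saturated denoiser* starts from $\mu\equiv1$ and performs $b$ rounds of

$$\begin{aligned}
x_{j\to a}(k)&=\varphi\Big(\frac KM\,e^{\lambda(j,k)}\prod_{a'\in N(j)\setminus a}\mu_{a'\to j}(k)\Big),\\
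\nu_{a\to j}(k)&=M\sum_{\mathbf k\in\mathcal C_a:\,k_j=k}\ \prod_{j'\in N(a)\setminus j}\frac{x_{j'\to a}(k_{j'})}{K},\qquad
\mu_{a\to j}=\frac{1+\nu_{a\to j}}2 .
\end{aligned}$$

It then applies (1) with

$$p(\ell,k)=\frac{\pi(k)}{\max\{K,\|\pi\|_1\}},\qquad \pi(k)=\varphi\Big(\frac KM\prod_{a\in N(\ell)}\mu_{a\to\ell}(k)\Big).$$

The sums are the same circular convolutions as in [4], so a round still costs $O(LM\log M)$ operations.

**Lemma 3.** If the girth exceeds $2b$, both denoisers are admissible and have depth $b$.

*Proof.* The weights of section $\ell$ depend on the endpoints of non-backtracking walks from $\ell$ of length between $2$ and $2b$. These are boundedly many, and none is $\ell$.

Call a positive function regular if its logarithm is $O(1)$-Lipschitz in $\lambda$ for the supremum norm. Sums and maxima do not increase the largest Lipschitz constant of the logarithms, however many terms they have. Neither does $\varphi$. Products and quotients add the constants, and boundedly many are nested. Hence all messages are regular.

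For the dynamic PME, $p/(1-p)$ is one product of messages divided by a sum of such products. For the saturated denoiser, $p$ is regular and at most $1/2$. ∎

The girth condition is what makes the priors extrinsic, a property that the Onsager formula of [4] already requires.

**Remark 4.** Admissibility gives no uniform Euclidean bound. Consider one dynamic PME round at the parity section of a triad, with $K\le M/3$. Set $\lambda=0$ at two indices of the first information section and at $K$ indices of the second, chosen so that the $2K$ parities are distinct. Let the other entries of these two sections tend to $-\infty$, and set $\lambda=0$ on the parity section. Raising one of the first two entries by $\epsilon$ moves $2K$ outputs by order $\epsilon$. The Lipschitz constant in $\lambda$ is therefore at least of order $\sqrt K$.

### B. List Exponents

Assume (3). The *Gaussian channel with exponents* $\rho=(\rho_1,\dots,\rho_L)$ produces

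$$\lambda(\ell,k)=\rho_\ell\big(2s(\ell,k)-1\big)\ln M+\sqrt{2\rho_\ell\ln M}\;\zeta(\ell,k), \tag{4}$$

where $\zeta$ is standard Gaussian. The observation $Ds+\tau\zeta$ corresponds to $\rho=\gamma/\tau^2$.

Suppose that the girth exceeds $4b$, so that the neighborhood of $\ell$ of radius $2b$ is a tree. Root it at $\ell$. From the leaves upward, assign to sections $j$ and checks $a$ the numbers

$$h_j=\max\Big\{\beta,\ 1-\rho_j-\sum_{a\text{ child of }j}(1-h_a)_+\Big\},\qquad
h_a=\sum_{j'\text{ child of }a}h_{j'}. \tag{5}$$

Let $\hat h_\ell(\rho)$ be the value at the root when $\rho_\ell$ is replaced by zero.

Informally, a message confines a symbol to a list of size $M^{h}$. The recursion resembles the evolution of subspace dimensions in [12]. The floor at $\beta$ reflects the fact that the $K$ devices cannot be told apart by name.

For the analysis, set $\rho_\ell=0$ and write $x_j,\nu_a,\mu_a$ for the saturated messages directed toward the root, with $x_\ell=\pi$. Let $U_j=(k_j^{(i)})_{i\le K}$. Because the code is systematic, the symbols of a device on the tree are uniform over the solutions of its checks. This has three consequences.

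- The branches below $j$ are independent given $U_j$.
- The subtrees rooted at the children of a check are independent.
- Given a device's parent symbol at a check, any proper subset of its child symbols is independent and uniform.

Split $\nu_a=\nu_a'+\nu_a''$, where $\nu_a'$ collects the tuples sent by some device.

**Lemma 5.** For every section $j$ of the tree, every child $a$ of $j$, and every $k$,

$$\mathbb E[\nu_a''(k)\mid U_j]\le C,\qquad \mathbb E[x_j(k)\mid U_j]\le s(j,k)+CK/M .$$

*Proof.* We induct from the leaves. Given the vectors $U_{j'}$ of the children of $a$, the expected term of a tuple is at most

$$M\prod_{j'}\Big(\frac1K\sum_i\mathbf 1\{k^{(i)}_{j'}=k_{j'}\}+\frac CM\Big).$$

Expanding the product amounts to choosing, for each child, either a device or an independent uniform symbol. The total weight of these choices is bounded. A choice that uses one device for all children contributes nothing to $\nu_a''$. For any other choice, the child symbols are independent and uniform given $U_j$, so they complete to $k$ with probability $1/M$. This proves the first bound.

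The second is trivial if $s(j,k)\ge1$. Otherwise $\nu_a'(k)=0$ and $\mathbb Ee^{\lambda(j,k)}=1$. The bound then follows from $\varphi(x)\le x$ and conditional independence. ∎

**Theorem 6.** Assume (3), channel (4), and girth greater than $4b$.

(a) For the saturated denoiser, $\log_Mp(\ell,k^{(1)}_\ell)\to-\hat h_\ell(\rho)$ in probability.

(b) Let $p(\ell,\cdot)$ be any nonnegative weights of total mass at most one, computed from the other sections within distance $2b$. For every $\epsilon>0$, we have $\log_Mp(\ell,k^{(1)}_\ell)\le-\hat h_\ell(\rho)+\epsilon$ w.h.p.

*Proof.* W.h.p., device 1 shares no symbol with another device, and $e^{\lambda(j,k_j^{(1)})}=M^{\rho_j+o(1)}$ for all $j$. Suppose that $x_{j'}(k_{j'}^{(1)})=M^{\beta-h_{j'}+o(1)}$ at the children of $a$. Then $\nu_a'(k_j^{(1)})$ consists of one term, and $\nu_a''(k_j^{(1)})=O_P(1)$ by Lemma 5. Thus

$$\nu'_a(k_j^{(1)})=M^{1-h_a+o(1)},\qquad \mu_a(k_j^{(1)})=M^{(1-h_a)_++o(1)}. \tag{6}$$

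Since $\varphi(x)$ is within a factor of two of $\min\{1,x\}$, we get $x_j(k_j^{(1)})=M^{\beta-h_j+o(1)}$, which completes the induction. Lemma 5 also gives $\|\pi\|_1=O_P(K)$, and (a) follows. Part (b) is proved in Appendix A. ∎

## IV. Inner Code and AMP Decoding

### A. Prior Art

Gaussian conditioning [13], [14] writes an AMP iterate as a combination of Gaussian vectors plus a remainder. We use a decomposition of the kind developed by Li and Wei [9], who control the Euclidean norm of the remainder through covering arguments. That norm is insufficient here, because one coordinate can alter the priors of all devices.

To control every coordinate, we first explore $A$ along an auxiliary dithered iteration and only afterward follow the true one. The comparison process is inspired by [8], and the dither by the perturbation argument in [5]. The dither appears only in the proof.

### B. Gaussian Representation

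**Theorem 7.** Assume (2), let the denoiser be admissible, fix $T$, and put $\epsilon_n=n^{-1/(2T+4)}$. On an enlarged probability space, there is a standard Gaussian matrix $G\in\mathbb R^{m\times(2T+2)}$, independent of the payloads, such that for all $t\le T$,

$$r^t=Ds+G\alpha_t+\delta_t,\qquad \|\alpha_t\|=\tau_t,\qquad \|\delta_t\|\prec1,\qquad\|\delta_t\|_\infty\prec\epsilon_n,$$

and

$$\tau_t^2-1-\frac1n\|D(s-s^t)\|^2\prec n^{-1/2}. \tag{7}$$

The proof is in Appendix B. The vector $\alpha_t$ is random, but its dimension is fixed. Statements about Gaussian observations therefore pass to $r^t$ through a net over $\alpha_t$.

### C. State Evolution

In this subsection, expectations are conditional on the payloads. For channel (4) and for AMP, respectively, define

$$\mathrm{mse}_\ell(\rho)=\frac1K\,\mathbb E\|\eta(\ell)-s(\ell)\|^2,\qquad
\mathrm{err}_\ell^{\,t}=\frac1K\|s^t(\ell)-s(\ell)\|^2 .$$

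**Theorem 8 (State evolution).** Let the denoiser be admissible. In particular, it may be the dynamic PME with $b$ rounds on any graph of bounded degree and girth greater than $2b$.

(a) Assume (2). Define $\bar\tau_0^2=1+\|Ds\|^2/n$ and

$$\bar\tau_{t+1}^2=1+\frac1n\mathbb E\big\|D\big(\eta(Ds+\bar\tau_t\zeta,\bar\tau_t)-s\big)\big\|^2 .$$

For $t\le T$ and any 1-Lipschitz function $\Phi:\mathbb R^m\to\mathbb R$,

$$|\tau_t-\bar\tau_t|+\frac1{\sqrt m}\big|\Phi(r^t)-\mathbb E\,\Phi(Ds+\bar\tau_t\zeta)\big|\prec\epsilon_n+L^{-1/2}.$$

(b) Assume (3) and put $\rho^t=\gamma/\tau_t^2$. Then $\tau_{t+1}^2=1+\sum_\ell P_\ell\,\mathrm{err}_\ell^{\,t+1}+o_P(1)$. For every sufficiently small $\epsilon>0$, w.h.p.,

$$\mathrm{mse}_\ell(\rho^t+\epsilon\mathbf 1_\ell)-\epsilon\ \le\ \mathrm{err}_\ell^{\,t+1}\ \le\ \mathrm{mse}_\ell(\rho^t-\epsilon\mathbf 1_\ell)+\epsilon,$$

where $\mathbf 1_\ell$ is the $\ell$th unit vector.

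Part (a) covers the scaling in which the argument of [4] applies, and it adds a polynomial rate. Part (b) handles fixed $L$. Its arbitrarily small shift allows for the jump of the limiting error at a threshold.

Both parts are proved in Appendix C, together with the following lemma. On channel (4), let

$$\theta_{\ell,i}=\min\big\{0,\log_M\big(Kp(\ell,k_\ell^{(i)})\big)\big\},\qquad\bar\theta_{\ell,i}(\rho)=\mathbb E\,\theta_{\ell,i}.$$

Let $f_\ell(\rho,u)$ be the fraction of devices with $\rho_\ell+\bar\theta_{\ell,i}(\rho)<u$.

**Lemma 9.** Assume (3) and let the denoiser be admissible. Then $\theta_{\ell,1}-\bar\theta_{\ell,1}\to0$ in probability, and w.h.p. the functions $\bar\theta_{\ell,i}$ are uniformly Lipschitz on any fixed compact subset of $(0,\infty)^L$. Moreover, for every $\epsilon>0$, w.h.p.,

$$f_\ell(\rho^t,-\epsilon)-\epsilon\le\mathrm{err}_\ell^{\,t+1}\le f_\ell(\rho^t,\epsilon)+\epsilon .$$

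We can now remove all expectations from the recursion. Define the margin $\Delta_\ell(\rho)=\rho_\ell+\beta-\hat h_\ell(\rho)$, and set

$$\sigma_0^2=1+\sum_\ell P_\ell,\qquad
\sigma_{t+1}^2=1+\sum_\ell P_\ell\,\mathbf 1\{\Delta_\ell(\gamma/\sigma_t^2)<0\}. \tag{8}$$

By (5), $\Delta_\ell(\gamma/\sigma^2)$ is continuous and strictly decreasing in $\sigma$. Hence (8) is nonincreasing and stabilizes within $L$ steps.

Call the parameters *noncritical* if no margin in (8) vanishes. For a given $\gamma$, this excludes finitely many values of $S$. Indeed, the first vanishing margin must occur at $\sigma^2=1+2S\sum_{\ell\in J}\gamma_\ell$ for a nonempty set $J$, and each margin has at most one zero.

**Theorem 10 (Closed form and optimality).** Assume (3), girth greater than $4b$, and noncritical parameters.

(a) For the saturated denoiser, in probability,

$$\tau_t\to\sigma_t,\qquad \mathrm{err}_\ell^{\,t+1}\to\mathbf 1\{\Delta_\ell(\gamma/\sigma_t^2)<0\}.$$

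(b) For every admissible denoiser of depth $b$, we have $\tau_t\ge\sigma_t-o_P(1)$. Furthermore, $\mathrm{err}_\ell^{\,t+1}\to1$ in probability whenever $\Delta_\ell(\gamma/\sigma_t^2)<0$.

*Proof.* Theorem 6(a), Lemma 9, and exchangeability show that $\rho_\ell+\bar\theta_{\ell,i}(\rho)=\Delta_\ell(\rho)+o(1)$ for all but $o(K)$ devices, w.h.p. The Lipschitz property makes this uniform over compact sets of $\rho$. Since $\|s(\ell)\|^2/K\to1$, equation (7) gives $\tau_0\to\sigma_0$. If $\tau_t\to\sigma_t$, Lemma 9 yields the stated errors, and (7) yields $\tau_{t+1}\to\sigma_{t+1}$.

For (b), Theorem 6(b) gives $\rho_\ell+\bar\theta_{\ell,i}\le\Delta_\ell+o(1)$ in the same sense. If $\tau_t\ge\sigma_t-o_P(1)$, a margin that is negative at $\sigma_t$ stays negative and bounded away from zero at $\tau_t$. The corresponding error tends to one, and (7) closes the induction. ∎

## V. Triadic Designs and Discussion

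A *ring code* places $L/2$ information sections on a cycle and attaches one parity section to each adjacent pair. Its girth is $L$. The 16-section code of [4] is a ring, with information sections in the order $1,2,10,11,5,4,8,7$.

We take equal amplitudes $\gamma_\ell=\gamma$ and write $P=\sum_\ell P_\ell$, so that $E_b/N_0=2\gamma\ln2$. We assume $\beta<1/2$, in keeping with the condition $K^2\le M$ used in [4].

**Theorem 11.** For a ring code with $L>4$, define the following thresholds.

| Denoiser | $\rho_{\rm inf}$ | $\rho_{\rm par}$ |
|---|---|---|
| PME without BP [3] | $1-\beta$ | $1-\beta$ |
| Dynamic PME, one round [4] | $\max\Big\{\frac{3-\beta}5,\ \min\Big\{(7+4\sqrt3)\beta,\ \frac{1-\beta}{3-\sqrt3}\Big\}\Big\}$ | $\frac{2-\beta}3$ |
| Saturated, $1\le b<L/4$ | $\frac{2b+1-\beta}{4b+1}$ | $\frac{2b-\beta}{4b-1}$ |

Let $\sigma_0^2=1+P$ and

$$\sigma_{t+1}^2=1+\frac P2\,\mathbf 1\{\gamma/\sigma_t^2<\rho_{\rm inf}\}+\frac P2\,\mathbf 1\{\gamma/\sigma_t^2<\rho_{\rm par}\}.$$

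Suppose that $\gamma/\sigma_t^2$ never equals a threshold. Then $\tau_t\to\sigma_t$ in probability. Likewise, $\mathrm{err}_\ell^{\,t+1}$ tends to zero if $\gamma/\sigma_t^2$ exceeds the threshold for the type of section $\ell$, and to one otherwise.

*Proof.* Without BP, $p=1/M$, so Lemma 9 gives the first row. The second row is derived in Appendix D.

For the third, write $\rho$ for the common exponent. If $\rho\le1/2$, then $\hat h_\ell=1$ and all margins are negative. If $\rho\ge1-\beta$, then $\hat h_\ell\le2\beta<1$ and all margins are positive. In between, (5) assigns the value

$$h=\max\{\beta,\ 1-\rho-(b-1)(2\rho-1)\}$$

to the information sections nearest the root. An information root has $\hat h_\ell=\max\{\beta,1-2(\rho-h)\}$, and a parity root has $\hat h_\ell=2h$. Solving $\rho+\beta>\hat h_\ell$, with $\rho>1/2>\beta$, gives the table entries. Theorem 10 completes the proof. ∎

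The first row agrees with the iterated limit in [3]. One saturated round has a strictly smaller $\rho_{\rm inf}$ than the dynamic PME precisely when

$$0.0425\approx\frac{3}{36+20\sqrt3}<\beta<10\sqrt3-17\approx0.3205 .$$

Further rounds lower both thresholds toward $1/2$.

As an illustration, let $\beta=0.1$ and $S\to0$. The information sections are then recovered once $E_b/N_0>2\rho_{\rm inf}\ln2$. This requires $0.96$ dB without BP and $-0.07$ dB with the dynamic PME. On the same 16-section code, one saturated round requires $-0.95$ dB and three require $-1.33$ dB.

Vanishing section error also leads to recovery of the messages.

**Corollary 12.** In Theorem 11, if $\rho=\gamma/\sigma_t^2>\rho_{\rm inf}$ for some $t$, then hard tree decoding of the AMP output attains vanishing per-user error probability.

*Proof.* Choose $\epsilon\in(0,1/3)$ with $\rho'=(1-3\epsilon)^2\rho>1/2$. Take as roots the indices of one information section where $s^{t+1}>1/2$. W.h.p., they differ from its true support in $o(K)$ places. In every other section, list the indices where $r^t>(1-2\epsilon)d_\ell$. Extend each root along the ring, and abandon it unless exactly one listed pair satisfies the next check.

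By Theorem 7, there is a fixed finite set of vectors $\alpha$ of norm $\sigma_t$ such that, w.h.p., $\|r^t-Ds-G\alpha\|_\infty\le\epsilon d_\ell$ for one of them. For each fixed $\alpha$, the entries of $Ds+G\alpha$ belonging to device 1 exceed $(1-\epsilon)d_\ell$ w.h.p. Empty entries exceed $(1-3\epsilon)d_\ell$ independently, with probability at most $M^{-\rho'}$.

A wrong continuation for device 1 differs from the correct one in both symbols. Any two symbols of another device within a triad are independent and uniform. The expected number of wrong continuations at a check is thus at most $M(K/M+M^{-\rho'})^2\to0$. Hence all but $o(K)$ messages appear among at most $K+o(K)$ outputs. Truncating the list to size $K$ loses $o(K)$ more. ∎

## VI. Conclusion

State evolution for CCS-AMP follows from three properties of the priors: they are extrinsic, they have bounded mass, and their log-odds are Lipschitz in the supremum norm. These properties persist for several BP rounds and for a growing number of devices. With large sections, the best performance at a given depth is described by (5) and (8), and saturated BP attains it.

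The results are asymptotic and assume a Gaussian sensing matrix. They do not determine the error at a critical point, and they do not cover BP run long enough for a section's own observation to return to it. We have not measured the gain from saturation at finite lengths.

## Appendix A: Optimality of the List Exponents

We prove Theorem 6(b), keeping $\rho_\ell=0$. Let $V_j$ collect the vectors $U_{j'}$ over the subtree rooted at $j$, and let $R_j$ collect the observations there. Define $V_a$ and $R_a$ as the unions over the children of $a$. Let $\Gamma_j$ be the sum of $(h_a-1)_+$ over all checks below $j$, and let $\Gamma_a$ be the sum of $\Gamma_{j'}$ over the children of $a$.

Write $\mathsf H$ and $\mathsf I$ for entropy and mutual information divided by $K\ln M$. We claim that, up to $o(1)$ terms,

$$\mathsf H(V_j\mid R_j,U_j)\ge\Gamma_j,\qquad \mathsf H(V_j\mid R_j)\ge h_j+\Gamma_j. \tag{9}$$

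Suppose that (9) holds at the grandchildren of $j$, and let $a$ be a child of $j$. Independence of the subtrees gives $\mathsf H(V_a\mid R_a)\ge h_a+\Gamma_a$. Conditioning on $U_j$ removes at most one unit. It also removes no more than conditioning on the vectors $U_{j'}$ of the children of $a$, which determine $U_j$. Therefore

$$\mathsf H(V_a\mid R_a,U_j)\ge(h_a-1)_++\Gamma_a .$$

Summing over the conditionally independent branches proves the first part of (9).

For the second part, we treat the two terms of the maximum in (5). Given $R_j$ and $s(j)$, the vector $U_j$ is uniform over its $K!/\prod_ks(j,k)!$ arrangements, by exchangeability. Also,

$$\mathbb E\sum_k\ln s(j,k)!\le\mathbb E\sum_k\binom{s(j,k)}2\le K.$$

Hence $\mathsf H(U_j\mid R_j)\ge\beta$, and so $\mathsf H(V_j\mid R_j)\ge\beta+\Gamma_j$.

Next, $\mathsf H(V_j)=1+\sum_a(\mathsf H(V_a)-1)$. The information carried by a unit-variance Gaussian channel is at most half its input energy. Since the noises are independent, $\mathsf I(V_j;R_j)\le\rho_j+\sum_a\mathsf I(V_a;R_a)$. Subtracting gives

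$$\mathsf H(V_j\mid R_j)\ge1-\rho_j+\sum_a(h_a-1+\Gamma_a)=1-\rho_j-\sum_a(1-h_a)_++\Gamma_j .$$

This proves (9), including at the leaves, where the sums are empty.

Now consider a check $a$ with parent $j$. By (6), the term of device 1 in $\nu_a(k_j^{(1)})$ is w.h.p. at least $M^{-(h_a-1)_+-\epsilon}\mu_a(k_j^{(1)})$. At most $2M^{(h_a-1)_++\epsilon}$ tuples have this property, and they can be listed from $R_\ell$ and $k_j^{(1)}$. By Fano's inequality for lists, the child symbols of device 1 have entropy at most $((h_a-1)_++o(1))\ln M$ given these data.

The chain rule along the tree and subadditivity over devices yield

$$\hat h_\ell+\Gamma_\ell-o(1)\le\mathsf H(V_\ell\mid R_\ell)\le\frac{H(k^{(1)}_\ell\mid R_\ell)}{\ln M}+\Gamma_\ell+o(1). \tag{10}$$

By Theorem 6(a), $k_\ell^{(1)}$ lies w.h.p. in a list of size $M^{\hat h_\ell+o(1)}$ determined by $R_\ell$. Suppose that some weights exceeded $M^{-\hat h_\ell+\epsilon}$ at $k_\ell^{(1)}$ with probability at least $c>0$ along a subsequence. With that probability, the symbol would lie in a second list of size at most $M^{\hat h_\ell-\epsilon}$. Describing the symbol through the shorter list whenever possible gives $H(k_\ell^{(1)}\mid R_\ell)\le(\hat h_\ell-c\epsilon+o(1))\ln M$. This contradicts (10). ∎

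## Appendix B: Proof of the Gaussian Representation

Symbols are uniform and $K\le M$, so $\Pr(s(\ell,k)\ge j)\le1/j!$. We may therefore fix payloads with $\|s\|_\infty\le\ln n$. Then $\|Ds\|^2\le n\,\mathrm{polylog}$. We use symmetrization, Dudley's entropy bound, and standard concentration inequalities as given in [15].

### A. Uniform Estimates

Let $N=2T+2$, and let $G\in\mathbb R^{m\times N}$ be standard Gaussian. Write $\|G\|_\infty$ for its largest absolute entry. Let $\eta(\alpha,\delta)$ be the output of the denoiser at $r=Ds+G\alpha+\delta$ and $\tau=\|\alpha\|$. For any fixed power $R$ of $\ln n$, consider

$$\Theta=\{(\alpha,\delta):\ 1/2\le\|\alpha\|\le R,\ \|\delta\|\le R\},$$

with the metric $\|\alpha-\alpha'\|+\|\delta-\delta'\|_\infty$. Any two points of $\Theta$ are joined within $\Theta$ by a path of length at most $C$ times their distance.

We first bound covering numbers. Round the coordinates of a vector of norm at most $R'$ toward zero, to multiples of $u$. The resulting integer vector has $\ell_1$ norm at most $(R'/u)^2$. For $u\le R'$, the Euclidean ball of radius $R'$ thus has supremum-norm covering number $\mathcal N(u)$ satisfying

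$$\ln\mathcal N(u)\le\min\big\{(R'/u)^2\ln(2m+1),\ m\ln(1+2R'/u)\big\},\qquad
\int_0^{R'}\!\sqrt{\ln\mathcal N(u)}\,du\le CR'(\ln m)^{3/2}. \tag{11}$$

We next bound the sensitivity of $\eta$. Put $q=1-(1-p)^K\ge Kp/(1+Kp)$. The derivative of $\ln\Omega$ with respect to $\ln\frac p{1-p}$ is

$$\frac{Kp}{q}\le1+Kp\le1+\ln(1+\Omega)\le1+|\lambda|-\ln(1-\eta).$$

Since $\mathrm d\ln\eta=(1-\eta)(\mathrm d\ln\Omega+\mathrm d\lambda)$, admissibility gives $|\mathrm d\ln\eta|\le C(1+\|\lambda\|_\infty)\|\mathrm d\lambda\|_\infty$. On $\Theta$, both $\|\lambda\|_\infty$ and the Lipschitz constant of $\lambda$ are at most $\mathrm{polylog}\cdot(1+\|G\|_\infty)$. Consequently,

$$\text{each }\ln\eta(\ell,k)\text{ is Lipschitz on }\Theta\text{ with constant }\mathrm{polylog}\cdot(1+\|G\|_\infty)^2. \tag{12}$$

Call an event *overwhelming* if its complement has probability $n^{-\omega(1)}$. An example is $\|G\|_\infty\le\ln n$.

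**Lemma 13.** With overwhelming probability, $\sup_\Theta\|\eta(\ell)\|_1\le CK+\mathrm{polylog}$ for every $\ell$. In particular, $W:=\sup_\Theta\|\eta\|_1\le n\,\mathrm{polylog}$.

*Proof.* Fix $(\alpha,\delta)$ and $\ell$, and condition on the rows of $G$ outside section $\ell$. This fixes $p(\ell,\cdot)$ and makes the outputs in the section independent.

At most $K+\mathrm{polylog}$ entries have $s(\ell,k)>0$ or $|\delta(\ell,k)|>1/(4d_\ell)$. Every other entry has $\mathbb Ee^\lambda\le e$. We have $\eta\le2qe^\lambda$ if $q\le1/2$, and $\eta\le2q$ otherwise. Thus $\mathbb E\eta\le6Kp$ at these entries, and their sum $Z$ satisfies

$$\Pr(Z>11K+u)\le e^{6(e-1)K-11K-u}\le e^{-u}.$$

On $\|G\|_\infty\le\ln n$, (12) provides a mesh $1/\mathrm{polylog}$ within which each output changes by at most a factor of two. By (11), a net of this mesh has $\exp(\mathrm{polylog})$ points. A union bound with $u=\mathrm{polylog}$ finishes the proof. ∎

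The accuracy of the Onsager correction is measured by

$$X_i(\alpha,\delta)=\sum_{\ell,k}d_\ell\Big[G_{(\ell,k),i}\,\eta(\ell,k)-\frac{\alpha_id_\ell}{\|\alpha\|^2}\,\eta(\ell,k)\big(1-\eta(\ell,k)\big)\Big].$$

**Lemma 14.** (a) For every $i$, $\sup_\Theta|X_i|\prec\sqrt n$.

(b) Let $\mathcal F$ be a $\sigma$-field that determines the first $T+1$ columns of $G$ and is independent of the others. Let $\Theta'\subset\Theta$ be determined by $\mathcal F$, with entropy integral at most $\epsilon_n\,\mathrm{polylog}$. For $i>T+1$, the oscillation of $X_i$ over $\Theta'$ is $\prec\sqrt n\,\epsilon_n$.

*Proof.* Color the graph of Definition 1 properly with at most $\kappa+1$ colors. It suffices to bound the part of $X_i$ from one color. Condition on the rows of all other colors and, for (b), on $\mathcal F$. Each summand then depends only on its own row, so the summands are independent random functions of $(\alpha,\delta)$. Gaussian integration by parts in $G_{(\ell,k),i}$ shows that each has mean zero.

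By (12), each summand and its local Lipschitz constant are at most $B\eta(\ell,k)$, where $B=\mathrm{polylog}\cdot(1+\|G\|_\infty)^3$. Since $\|\eta\|^2\le W$, the vector of summands has norm at most $B\sqrt W$. It is also $CB\sqrt W$-Lipschitz from $\Theta$ to Euclidean space.

Symmetrize, and apply Dudley's bound to the random signs. The expected oscillation is at most $C\,\mathbb E[B\sqrt W]$ times the bound on the entropy integral. The expected absolute value at one point is at most $2\,\mathbb E[B\sqrt W]$. Lemma 13 and the bound $W\le m$ give $\mathbb E[B\sqrt W]\le\sqrt n\,\mathrm{polylog}$. By (11), the entropy integral of $\Theta$ is at most $\mathrm{polylog}$. Markov's inequality proves both claims. ∎

### B. Gaussian Conditioning

Put $\tilde A=[A,\ w/\sqrt n]$, and regard vectors of $\mathbb R^m$ as vectors of $\mathbb R^{m+1}$ with last coordinate zero. Supremum norms always refer to the first $m$ coordinates. Define $e^0=(Ds,\sqrt n)$ and $e^t=e^0-Ds^t$. With $o_0=0$,

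$$z^t=\tilde Ae^t+o_tz^{t-1},\qquad r^t-Ds=\text{the first }m\text{ coordinates of }\tilde A^{\mathsf T}z^t-e^t. \tag{13}$$

We explore $\tilde A$ along orthonormal vectors $v_1,\dots,v_N$, each chosen from the information already revealed. At step $i$, reveal $\tilde Av_i$ and write its component orthogonal to $u_1,\dots,u_{i-1}$ as $\chi_iu_i$, where $\|u_i\|=1$ and $\chi_i>0$. Then reveal $\tilde A^{\mathsf T}u_i$. Let $Q_i$ project onto the orthogonal complement of $v_1,\dots,v_i$.

At each step, the block of $\tilde A$ orthogonal to the revealed left and right vectors is conditionally Gaussian with its original variance. Hence $n\chi_i^2$ is chi-square with $n-i+1$ degrees of freedom, and $\sqrt n\,Q_i\tilde A^{\mathsf T}u_i$ is conditionally $\mathcal N(0,Q_i)$. Add fresh standard normal components along $v_1,\dots,v_i$ to the latter vector, and call the result $g_i$. It is standard Gaussian and independent of the past.

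Since $\tilde Av_j$ lies in the span of $u_1,\dots,u_j$, we obtain

$$\tilde A^{\mathsf T}u_i=\chi_iv_i+\frac{Q_ig_i}{\sqrt n},\qquad \chi_i-1\prec n^{-1/2},\qquad\|(I-Q_i)g_i\|\prec1. \tag{14}$$

Let $G$ consist of the first $m$ rows of $[g_1,\dots,g_N]$.

### C. The Auxiliary Iteration

Draw independent vectors $\xi_0,\dots,\xi_T\sim\mathcal N(0,n\epsilon_n^2I_m/m)$ before the exploration, and set $\bar e^0=e^0+\xi_0$. For $t=0,\dots,T$, take $v_{t+1}$ to be the normalized vector $Q_t\bar e^t$, where $Q_0=I$. Define

$$\bar\alpha_{t,i}=\frac{\langle\bar e^t,v_i\rangle}{\sqrt n},\qquad
\bar e^{t+1}=e^0-D\eta(\bar\alpha_t,0)+\xi_{t+1}\quad(t<T).$$

We have $\bar\alpha_{t,i}=0$ for $i>t+1$, so only revealed columns of $G$ are used. The last coordinate of $\bar e^t$ is $\sqrt n$. Together with Lemma 13 and induction, this gives $1\le\|\bar\alpha_t\|\prec1$. Also $\|\bar e^t\|_\infty\prec1$.

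Consider the subspace of $\mathbb R^m$ orthogonal to $v_1,\dots,v_t$ and to $\bar e^t-\xi_t$. It is independent of $\xi_t$ and has dimension at least $m-t-1$. Projecting onto it shows that $\|Q_t\bar e^t\|\ge\sqrt n\,\epsilon_n/2$ w.h.p. It follows that

$$\|v_{t+1}\|_\infty\prec\frac{1+\sqrt n\max_{i\le t}\|v_i\|_\infty}{\sqrt n\,\epsilon_n}.$$

By induction and the identity $\epsilon_n^{T+2}=n^{-1/2}$,

$$\|v_i\|_\infty\prec n^{-1/2}\epsilon_n^{-i}\le\epsilon_n\qquad(i\le T+1). \tag{15}$$

### D. The True Iteration

For $t=0,\dots,T$, take $v_{T+2+t}$ to be the normalized vector $Q_{T+1+t}\,e^t$. If this vector is zero, take any new orthonormal direction determined by the past. By (13), $z^t$ lies in the span of the revealed vectors $u_i$. Thus $r^t$ and $e^{t+1}$ are known in time for the next step.

Call the indices $i>T+1$ *late*, and define

$$\alpha_{t,i}=\frac{\langle z^t,u_i\rangle}{\sqrt n},\qquad c_{t,i}=\sqrt n\,\alpha_{t,i}-\langle e^t,v_i\rangle .$$

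Then $\|\alpha_t\|=\tau_t$. By (13) and (14), $r^t=Ds+G\alpha_t+\delta_t$, where $\delta_t$ consists of the first $m$ coordinates of $\sum_ja_{t,j}v_j$, and

$$a_{t,j}=c_{t,j}+(\chi_j-1)\sqrt n\,\alpha_{t,j}-\sum_{i\ge j}\alpha_{t,i}\langle g_i,v_j\rangle, \tag{16}$$

$$c_{t,i}=(\chi_i-1)\langle e^t,v_i\rangle+\frac{J_{t,i}}{\sqrt n},\qquad J_{t,i}=\langle Q_ig_i,e^t\rangle+n\,o_t\,\alpha_{t-1,i}. \tag{17}$$

We prove by induction on $t$ that

$$\|\alpha_t-\bar\alpha_t\|\prec\epsilon_n,\qquad a_{t,j}\prec1\ \text{ for all }j,\qquad a_{t,j}\prec\epsilon_n\ \text{ for late }j. \tag{18}$$

In view of (15), these bounds imply $\|\delta_t\|\prec1$ and $\|\delta_t\|_\infty\prec\epsilon_n$.

Suppose that (18) holds at $t-1$. For $t=0$, omit all terms indexed by $t-1$ below. For a suitable $R$, the point $(\alpha_{t-1},\delta_{t-1})$ belongs to $\Theta$ w.h.p. Then (12) and Lemma 13 give

$$\|e^t\|\prec\sqrt n,\qquad\|e^t-\bar e^t\|\prec\sqrt n\,\epsilon_n. \tag{19}$$

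For every $i$, the definition of $o_t$ yields

$$J_{t,i}=\langle g_i,e^0\rangle-\langle(I-Q_i)g_i,e^t\rangle-X_i(\alpha_{t-1},\delta_{t-1}).$$

Each term is $\prec\sqrt n$, by (14), (19), and Lemma 14(a). Thus $c_{t,i}\prec1$. Together with (16) and (19), this proves the first two parts of (18). It also gives $\tau_t-\|e^t\|/\sqrt n\prec n^{-1/2}$, which implies (7).

Now let $i$ be late. Then $Q_i\bar e^t=0$ and $\bar\alpha_{t-1,i}=0$, so

$$J_{t,i}=X_i(\bar\alpha_{t-1},0)-X_i(\alpha_{t-1},\delta_{t-1})-\langle g_i,\xi_t\rangle-\langle(I-Q_i)g_i,\,e^t-\bar e^t\rangle. \tag{20}$$

The last two terms are $\prec\sqrt n\,\epsilon_n$. For the difference, let $\mathcal F$ be the information available after the auxiliary iteration. Let $\Theta'$ consist of the pairs with

$$\|\alpha-\bar\alpha_{t-1}\|\le R'\epsilon_n,\qquad \delta=\sum_{j\le T+1}a_jv_j+\delta',\qquad|a_j|\le R',\qquad\|\delta'\|\le R'\epsilon_n,$$

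where the $v_j$ are restricted to their first $m$ coordinates. For a suitable $R'=\mathrm{polylog}$, this set w.h.p. contains both arguments of $X_i$ in (20).

On an $\mathcal F$-measurable event of probability tending to one, (15) holds and $\Theta'\subset\Theta$ for a larger $R$. On this event, the finite-dimensional part of $\Theta'$ has diameter at most $\epsilon_n\,\mathrm{polylog}$. Applying (11) to $\delta'$ shows that the entropy integral of $\Theta'$ obeys the same bound. Lemma 14(b) now gives $J_{t,i}\prec\sqrt n\,\epsilon_n$.

Since $\langle e^t,v_i\rangle=\langle e^t-\bar e^t,v_i\rangle$, equation (17) yields $c_{t,i}\prec\epsilon_n$. Moreover $\alpha_{t,i}\prec\epsilon_n$, because $\bar\alpha_{t,i}=0$. For late $j$, equation (16) involves only late indices, so $a_{t,j}\prec\epsilon_n$. This completes the induction and proves Theorem 7. ∎

## Appendix C: Proof of State Evolution

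### A. Many Sections

We prove Theorem 8(a). Write $F(\alpha,\delta)=\|D(\eta(\alpha,\delta)-s)\|^2/n=\sum_\ell F_\ell$, with one term per section. By Lemma 13, with overwhelming probability,

$$F_\ell\le\mathrm{polylog}\cdot K/n\le\mathrm{polylog}/L .$$

Truncate each term at this level, which changes the expectation by $n^{-\omega(1)}$.

For fixed $\alpha$, the terms split into at most $\kappa^2+1$ independent families, because $F_\ell$ depends only on section $\ell$ and its neighbors. Hoeffding's inequality gives $|F(\alpha,0)-\mathbb EF(\alpha,0)|\le\mathrm{polylog}/\sqrt L$ with overwhelming probability.

By (12) and Lemma 13, $F$ is polylog-Lipschitz on $\Theta$ with overwhelming probability, and so is its expectation. A net of mesh $1/n$ makes the concentration uniform in $\alpha$. Since $\mathbb EF(\alpha,0)$ depends only on $\|\alpha\|$, Theorem 7 gives, for $t<T$,

$$|\tau_{t+1}^2-\bar\tau_{t+1}^2|\prec|\tau_t-\bar\tau_t|+\epsilon_n+L^{-1/2}.$$

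Induction from (7) bounds $|\tau_t-\bar\tau_t|$.

Gaussian concentration over a polynomially fine net shows that $\Phi(Ds+G\alpha)$ is within $\mathrm{polylog}$ of its mean, uniformly in $\alpha$. That mean is $\sqrt m$-Lipschitz in $\|\alpha\|$, and $\|\delta_t\|\prec1$. The bound on $\Phi(r^t)$ follows. ∎

### B. Large Sections

We prove Lemma 9 and Theorem 8(b). Under (3), we have $\Pr(s(\ell,k)\ge j)\le(K/M)^j$ and $\mathbb E\sum_{\ell,k} s(s-1)\le LK^2/M$. We may therefore fix payloads for which $\|s\|_\infty\le C$ and the entries with $s\ge2$ contribute $o(K)$ to $\|s\|^2$. These entries also contribute $o(K)$ to the error.

By (7) and Lemma 13, $1/2\le\tau_t\le C$ w.h.p. By Theorem 7, it suffices to analyze $\eta(\alpha,\delta)$ uniformly over the points of $\Theta$ with $\|\alpha\|\le C$ and $\|\delta\|_\infty\le\sqrt{\epsilon_n}$. We use the inequalities $\Omega\ge Kp$ and, for $p\le1/2$, $\Omega\le e^{2Kp}-1$.

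*Empty entries.* Fix $\alpha$, set $\delta=0$, and condition on the other sections. We claim that $\mathbb E\eta^2\le CKp/\sqrt{\ln M}$ when $s(\ell,k)=0$.

- If $Kp\le1$, then $\Omega\le7Kp$. Use $\eta^2=\Omega e^\lambda\eta(1-\eta)$. The density of $\lambda$ multiplied by $e^\lambda$ is again Gaussian, and is at most $C/\sqrt{\ln M}$. Since $\int\eta(1-\eta)\,d\lambda=1$, the claim follows.
- If $1<Kp\le\sqrt{\ln M}$, then $\mathbb E\eta^2\le\mathbb E\sqrt{\Omega e^\lambda}\le e^{\sqrt{\ln M}}M^{-\rho_\ell/4}$.
- If $Kp>\sqrt{\ln M}$, the claim follows from $\eta\le1$.

The squared outputs are conditionally independent and lie in $[0,1]$. As in Lemma 13, their sum is at most $CK/\sqrt{\ln M}+\sqrt K$, except with probability $e^{-\sqrt K}$. A net of mesh $1/n$ in $\alpha$, together with (12), shows that the sum is $o(K)$ uniformly.

*Entries occupied once.* For fixed $\alpha$, $\theta_{\ell,i}$ is a $C/\sqrt{\ln M}$-Lipschitz function of the Gaussian noise. The Gaussian Poincaré inequality bounds its variance by $C/\ln M$. The same bound holds for $\lambda(\ell,k_\ell^{(i)})/\ln M$, whose mean is $\rho_\ell$. W.h.p., both are within $\epsilon/8$ of their means for all but $o(K)$ devices.

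Since $\|s\|_\infty\le C$ and $\mathbb E\|\zeta\|_\infty\le C\sqrt{\ln M}$, equation (4) shows that $\bar\theta_{\ell,i}$ is uniformly Lipschitz on compact sets. Similarly, on the event $\|G\|_\infty\le C\sqrt{\ln M}$, moving $\alpha$ by $u$ changes $\lambda/\ln M$ by at most $Cu$ in supremum norm. The effect of $\delta$ is $o(1)$. A net of constant size thus gives the preceding conclusion uniformly, with tolerance $\epsilon/4$.

For the remaining devices, $\rho_\ell+\bar\theta_{\ell,i}\ge\epsilon$ implies $\Omega e^\lambda\ge M^{\epsilon/2}$, and so $\eta\to1$. If instead $\rho_\ell+\bar\theta_{\ell,i}<-\epsilon$, then $Kp<1$ and $\Omega e^\lambda\le7M^{-\epsilon/2}$, and so $\eta\to0$. This proves Lemma 9.

Applied directly to channel (4), the same estimates give

$$f_\ell(\rho,-\epsilon)-\epsilon\le\mathrm{mse}_\ell(\rho)\le f_\ell(\rho,\epsilon)+\epsilon$$

for large $M$, uniformly on compact sets. The weights are extrinsic, so $\bar\theta_{\ell,i}$ does not depend on $\rho_\ell$. Hence $f_\ell(\rho\pm2\epsilon\mathbf 1_\ell,\pm\epsilon)=f_\ell(\rho,\mp\epsilon)$. Combining these facts with Lemma 9 proves the inequalities of Theorem 8(b), with $2\epsilon$ in place of $\epsilon$. The formula for $\tau_{t+1}^2$ follows from (7). ∎

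## Appendix D: Threshold of the Dynamic PME Denoiser

We derive the second row of Theorem 11. By Lemma 9 and the induction in Theorem 10, it suffices to determine the limiting sign of $\rho+\theta_{\ell,1}$.

For $\rho\le1/2$, Theorem 6(b) shows that this sign is negative. Assume $\rho>1/2$. Since $\beta<1/2$, w.h.p. no two devices share a symbol. Since $\Omega_0\sim K/M$, the one-round weights are proportional to $\prod_a\nu_a$, up to factors that are uniformly $1+o(1)$.

At a parity section, Lemma 5 gives $\sum_k\nu_a(k)=O_P(M)$. By (6), the weight of device 1 is at least $M^{-h_a-o(1)}$. Here $h_a=\hat h_\ell$, so this matches Theorem 6(b). The threshold is therefore $(2-\beta)/3$, as for one saturated round.

At an information section with checks $a$ and $a'$, the normalizer is $Z=\sum_k\nu_a(k)\nu_{a'}(k)$. By Lemma 5 and conditional independence, the terms containing a factor $\nu''$ have expected sum $O(M)$. In the absence of collisions,

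$$Z=O_P(M)+\frac{M^2}{K^4}\,Y,\qquad Y=\sum_{i=1}^K\prod_{j=1}^4x_j(k_j^{(i)}), \tag{21}$$

where $j$ ranges over the four neighboring sections and both terms are nonnegative.

If $\rho\ge1-\beta$, then $Y\le K$ and (6) give $\theta_{\ell,1}\ge\min\{0,1-3\beta\}-o_P(1)$. The sign is positive, because $\rho+1-3\beta\ge2-4\beta>0$.

Let $1/2<\rho<1-\beta$. We evaluate $Y$ as in the random energy model [16]. Write the four noise values of a device as $u\sqrt{2\ln M}$, with $u\in\mathbb R^4$. W.h.p., every device has $u\in[-1,1]^4$. The number of devices in a fixed box is binomial with mean $M^{\beta-\inf\|u\|^2+o(1)}$, where the infimum is over the box. Applying the inequalities of Markov and Chebyshev over a finite partition, and then refining it, gives

$$\log_MY\to\max_{\|u\|^2\le\beta}\Big\{\beta-\|u\|^2+\sum_{j=1}^4\min\{0,\ \beta-1+\rho+2\sqrt\rho\,u_j\}\Big\}.$$

The objective is concave and symmetric, so a maximizer has equal coordinates. Their common value is

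$$u_*=\min\Big\{\frac{\sqrt\beta}2,\ \frac{1-\beta-\rho}{2\sqrt\rho}\Big\}<\sqrt\rho .$$

With $\psi=8\sqrt\rho\,u_*-4u_*^2$, the second term of (21) is $M^{4\rho-2+\beta+\psi+o(1)}$.

By (6), the unnormalized weight of device 1 is $M^{4\rho-2+o(1)}$. Equation (21) thus gives

$$\min\{\beta+4\rho-3,\,-\psi\}-o_P(1)\le\theta_{\ell,1}\le-\psi+o_P(1).$$

Theorem 6(b) supplies the remaining bound $\theta_{\ell,1}\le\beta+4\rho-3+o_P(1)$. Therefore

$$\rho+\theta_{\ell,1}\to\min\{5\rho+\beta-3,\ \rho-\psi\}.$$

The first quantity is positive exactly when $\rho>(3-\beta)/5$. The second is positive exactly when $u_*/\sqrt\rho<1-\sqrt3/2$, that is, when

$$\rho>\min\Big\{(7+4\sqrt3)\beta,\ \frac{1-\beta}{3-\sqrt3}\Big\}.$$

Each is negative when the corresponding inequality is strictly reversed. This is the stated threshold. ∎
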